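# A Direct Proof that SM-based and Gringo Answer Sets Coincide for Programs with Conditional Literals and Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional literals and arithmetic are standard features of the input language of the solver clingo. Programs that use them have two semantics. One grounds the program into infinitary propositional formulas, and the other applies the SM operator to a first-order translation. Hansen and Lierler proved that the two agree for finite programs of basic rules, choice rules and constraints, with conditional literals in rule bodies, when all predicates of the program are intensional. We give a short proof of their theorem under the same assumptions. We assign a pair of truth values to formulas of both kinds and check that the two translations of a rule receive the same pair. The proof uses only the definitions. It does not ground the first-order translation, and it needs no theory of strong equivalence.

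**Keywords:** Answer Set Programming · Conditional Literals · Semantics

## 1 Introduction

In Answer Set Programming (ASP), a problem is described by a logic program whose answer sets represent the solutions. To verify such a program, we need a semantics that is convenient for reasoning and provably agrees with the one that specifies the solver. This paper is about a proof of that agreement.

Conditional literals let the body of a rule express a universally quantified implication, and they are often combined with arithmetic. Consider a game in which a player removes one, two or three stones from a pile. The rule

$$\mathit{lose}(X)\ \text{:-}\ X=0..20;\ \ \mathit{win}(X-Y) : Y=1..3,\ Y\le X \tag{1}$$

says that a pile of size $X$ is a losing position if every legal move leaves a winning one.

The reference semantics of such rules uses a translation $\tau$ into infinitary propositional logic [6]. The SM operator of Ferraris, Lee and Lifschitz [5] offers an alternative that works on first-order sentences. It was applied to programs with arithmetic through a translation $\tau^*$ [3, 12], and separately to programs with conditional literals [7]. Hansen and Lierler [8] extended $\tau^*$ to cover both features. Their main result [8, Theorem 2] is that the resulting answer sets are those given by $\tau$.

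Their proof introduces a third object, the infinitary formula $gr(\tau^*\Pi)$ obtained by grounding the first-order translation of the program $\Pi$. A many-sorted version [3, Proposition 2] of a theorem of Truszczyński [14] connects this formula to SM. Four propositions, supported by twelve lemmas and by the characterization and replacement theorems for infinitary strong equivalence [9], connect it to $\tau\Pi$. The corresponding results for languages without conditional literals also pass through a grounding of the first-order translation [4, 11, 12]. More recently, Cabalar et al. [1] proved an agreement theorem for a language with aggregates, in which arithmetic is limited to addition and conditional literals have the head $\bot$.

Here we prove the theorem of Hansen and Lierler, for the same programs, without the third object. The formula $F^*$ in the definition of SM and satisfaction in the logic of here-and-there obey the same recursion. We can therefore *evaluate* $\tau^*\Pi$ and $\tau\Pi$ in one algebra of pairs of truth values and compare the results. Strong equivalence becomes equality of pairs, so no replacement theorem is needed. Formulas describing the values of terms evaluate classically, so arithmetic reduces to one remark about integer division. Both definitions of an answer set can then be read off the common pair. The results of [8] about $gr(\tau^*\Pi)$ follow as a corollary.

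The ingredients are known. The link between $F^*$ and here-and-there is due to Ferraris, Lee and Lifschitz [5], has a propositional precursor in [13], and is closely related to Truszczyński's theorem. The pairs encode Heyting's three truth values [10]. The progression from terms to literals to rules, and the content of Proposition 1, come from Lifschitz, Lühne and Schaub [12] and are also used in [8]. The identity that we use for choice rules is noted in [4, 8]. Our contribution is to combine these into a direct argument that cites none of them as a lemma.

Sections 2–4 recall the language and its two semantics, following [8]. Section 5 proves the theorem from three propositions, whose proofs are in the Appendix.

## 2 Syntax of Logic Programs

The *precomputed terms* are the numerals $\overline n$ (one for each integer $n$), the symbolic constants, and the symbols $\mathit{inf}$ and $\mathit{sup}$. They are totally ordered, with $\mathit{inf}$ least, $\mathit{sup}$ greatest, and the numerals in their usual order below the symbolic constants. *Terms* are built from precomputed terms and variables by the absolute value $\lvert\cdot\rvert$ and the binary operations $+$, $-$, $\times$, $/$, $\backslash$ and $..$ (interval). We write $-t$ for $\overline0-t$. An expression without variables is *ground*.

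A *comparison* has the form $t_1\prec t_2$, where $\prec$ is one of $=,\ne,<,>,\le,\ge$. An *atom* has the form $p(\mathbf t)$, where $p$ is a symbolic constant and $\mathbf t$ is a tuple of terms. Its *predicate symbol* is $p$ together with the length of $\mathbf t$, and it is *precomputed* if all members of $\mathbf t$ are. A *basic literal* is an atom preceded by zero, one or two occurrences of *not*.

A *conditional literal* has the form $H:\mathbf L$. Here $\mathbf L$ is a list of basic literals and comparisons, and $H$ is a basic literal, a comparison or $\bot$. When $\mathbf L$ is empty, $H:\mathbf L$ is identified with $H$. A *rule* has the form

$$\mathit{Hd}\ \text{:-}\ B_1,\dots,B_n,$$

where the $B_i$ are conditional literals and $\mathit{Hd}$ is $p(\mathbf t)$ (a *basic rule*), $\{p(\mathbf t)\}$ (a *choice rule*) or $\bot$ (a *constraint*). A *program* is a finite set of rules.

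A variable is *global* in a rule if it occurs in $\mathit{Hd}$, or occurs in $H$ but not in $\mathbf L$ for some $H:\mathbf L$ in the body. In rule (1), $X$ is global and $Y$ is not. An *instance* of a rule results from substituting precomputed terms for its global variables. Instances have no global variables.

## 3 Review: Semantics via the SM Operator

### 3.1 Translation $\tau^*$

**Preliminaries: The Target Language.** For a program $\Pi$, the signature $\sigma_\Pi$ has a program sort with an integer subsort. The letters $I,J,K$ denote integer variables, and all other variables have the program sort. The signature contains:

- the precomputed terms as object constants, with the numerals of integer sort;
- the integer functions $+$, $-$, $\times$ and $\lvert\cdot\rvert$;
- the predicates $<,>,\le,\ge$ and the predicate symbols occurring in $\Pi$, all with arguments of the program sort.

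We write $\mathbf p$ for the list of predicate symbols occurring in $\Pi$. A *$\Pi$-atom* is a precomputed atom whose predicate symbol is in $\mathbf p$. As usual, $\neg F$ stands for $F\to\bot$, and $t_1\ne t_2$ for $\neg(t_1=t_2)$.

**Preliminaries: Values of Terms.** Each term $t$ has a formula $val_t(W)$, and each ground term $t$ has a set $[t]$ of values. If $t$ is a variable or a precomputed term, then $val_t(W)$ is $W=t$. If $t$ is precomputed, then $[t]=\{t\}$. The table gives the other cases. In its last column, $i$ and $j$ range over the integers with $\overline i\in[t_1]$ and $\overline j\in[t_2]$, and $\mathit{round}$ truncates toward zero.

| $t$ | $val_t(W)$ | $[t]$ consists of the numerals of |
|---|---|---|
| $\lvert t_1\rvert$ | $\exists I\,(val_{t_1}(I)\wedge W=\lvert I\rvert)$ | $\lvert i\rvert$ |
| $t_1\circ t_2$, for $\circ\in\{+,-,\times\}$ | $\exists IJ\,(W=I\circ J\wedge val_{t_1}(I)\wedge val_{t_2}(J))$ | $i\circ j$ |
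| $t_1..t_2$ | $\exists IJK\,(W=K\wedge I\le K\le J\wedge val_{t_1}(I)\wedge val_{t_2}(J))$ | all $k$ with $i\le k\le j$ |
| $t_1/t_2$ | $\exists IJK\,(val_{t_1}(I)\wedge val_{t_2}(J)\wedge F_1\wedge F_2)$ | $\mathit{round}(i/j)$, for $j\ne0$ |
| $t_1\backslash t_2$ | $\exists IJK\,(val_{t_1}(I)\wedge val_{t_2}(J)\wedge F_1\wedge F_3)$ | $i-j\cdot\mathit{round}(i/j)$, for $j\ne0$ |

Here $I,J,K$ are fresh, and

$$
\begin{aligned}
F_1&\ \text{ is }\ K\times\lvert J\rvert\le\lvert I\rvert<(K+\overline1)\times\lvert J\rvert,\\
F_2&\ \text{ is }\ (I\times J\ge\overline0\wedge W=K)\vee(I\times J<\overline0\wedge W=-K),\\
F_3&\ \text{ is }\ (I\times J\ge\overline0\wedge W=I-K\times J)\vee(I\times J<\overline0\wedge W=I+K\times J).
\end{aligned}
$$

For a tuple $\mathbf t=t_1,\dots,t_k$, the formula $val_{\mathbf t}(\mathbf V)$ is the conjunction of the $val_{t_i}(V_i)$, and $[\mathbf t]$ is $[t_1]\times\dots\times[t_k]$.

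**Translation of Rules.** Let $\mathbf Z$ list the global variables of a rule $R$, and let $\mathbf V,V_1,V_2$ be fresh. For a basic literal $l$, let $\nu$ be the string with one $\neg$ for each *not* in $l$. The body of $R$ is translated by $\tau^B$, as follows:

- $\tau^B(\bot)$ is $\bot$;
- $\tau^B(l)$ is $\exists\mathbf V\,(val_{\mathbf t}(\mathbf V)\wedge\nu\,p(\mathbf V))$ for a basic literal $l$ with atom $p(\mathbf t)$;
- $\tau^B(t_1\prec t_2)$ is $\exists V_1V_2\,(val_{t_1}(V_1)\wedge val_{t_2}(V_2)\wedge V_1\prec V_2)$;
- $\tau^B(H:\mathbf L)$ is $\forall\mathbf X\,(\tau^B(\mathbf L)\to\tau^B(H))$, where $\mathbf X$ lists the variables of $H:\mathbf L$ that are not in $\mathbf Z$;
- a list is translated as the conjunction of the translations of its members.

With $\mathit{Body}$ standing for $B_1,\dots,B_n$, the sentence $\tau^*R$ is

$$
\begin{array}{ll}
\forall\mathbf Z\,\forall\mathbf V\,\big(val_{\mathbf t}(\mathbf V)\wedge\tau^B(\mathit{Body})\to p(\mathbf V)\big)&\text{for a basic rule,}\\
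\forall\mathbf Z\,\forall\mathbf V\,\big(val_{\mathbf t}(\mathbf V)\wedge\tau^B(\mathit{Body})\wedge\neg\neg p(\mathbf V)\to p(\mathbf V)\big)&\text{for a choice rule,}\\
\forall\mathbf Z\,\big(\tau^B(\mathit{Body})\to\bot\big)&\text{for a constraint.}
\end{array}
$$

Finally, $\tau^*\Pi$ is the conjunction of the sentences $\tau^*R$ for $R\in\Pi$.

*Example 1.* The literal $\mathit{win}(X-Y)$ of rule (1) becomes
$$\exists V\big(\exists IJ\,(V=I-J\wedge I=X\wedge J=Y)\wedge\mathit{win}(V)\big).$$

### 3.2 Answer Sets via Standard Interpretations

Let $\mathbf u$ be a list of predicate variables matching $\mathbf p$. The formula $F^*$ is defined recursively:

- in an atomic formula, each member of $\mathbf p$ is replaced by its counterpart in $\mathbf u$, and $\bot^*$ is $\bot$;
- the operation $^*$ commutes with $\wedge$, $\vee$, $\forall$ and $\exists$;
- $(F\to G)^*$ is $(F^*\to G^*)\wedge(F\to G)$.

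The sentence $\mathrm{SM}_{\mathbf p}[F]$ is $F\wedge\neg\exists\mathbf u\,(\mathbf u<\mathbf p\wedge F^*)$. Here $\mathbf u<\mathbf p$ says that each member of $\mathbf u$ is contained in the corresponding member of $\mathbf p$, and that at least one inclusion is proper.

An interpretation $\mathcal I$ of $\sigma_\Pi$ is *standard* if its two universes are the precomputed terms and the numerals, each precomputed term denotes itself, and the arithmetic and order symbols have their intended meaning. It is then determined by the set $A(\mathcal I)$ of $\Pi$-atoms that it satisfies, and every set of $\Pi$-atoms arises in this way.

**Definition 1.** The *answer sets* of $\Pi$ are the sets $A(\mathcal I)$ such that $\mathcal I$ is a standard model of $\mathrm{SM}_{\mathbf p}[\tau^*\Pi]$.

## 4 Review: Semantics via Infinitary Propositional Logic

### 4.1 Infinitary Formulas and Stable Models

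*Infinitary formulas* are built from precomputed atoms by implication and by conjunctions and disjunctions of arbitrary sets of formulas, with bounded nesting depth. The empty conjunction is $\top$, the empty disjunction is $\bot$, and $\neg P$ stands for $P\to\bot$. Classical satisfaction $T\models P$ by a set $T$ of atoms has its usual meaning. For $S\subseteq T$, *here-and-there satisfaction* is defined as follows:

- $\langle S,T\rangle$ satisfies an atom iff the atom is in $S$;
- it satisfies a conjunction iff it satisfies every member, and a disjunction iff it satisfies some member;
- it satisfies $P\to Q$ iff $T\models P\to Q$ and, in addition, $\langle S,T\rangle\not\models P$ or $\langle S,T\rangle\models Q$.

A pair that satisfies $P$ is an *HT-model* of $P$. A set $T$ is a *stable model* of $P$ if $\langle T,T\rangle\models P$ and no proper subset $S$ of $T$ has $\langle S,T\rangle\models P$.

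### 4.2 Translation $\tau$ and Gringo Answer Sets

For the parts of an instance of a rule, $\tau$ is defined as follows:

- $\tau(\bot)$ is $\bot$;
- $\tau(l)$ is $\bigvee_{\mathbf r\in[\mathbf t]}\nu\,p(\mathbf r)$ for a ground basic literal $l$ with atom $p(\mathbf t)$;
- $\tau(t_1\prec t_2)$, for ground $t_1$ and $t_2$, is $\top$ if $r_1\prec r_2$ for some $r_1\in[t_1]$ and $r_2\in[t_2]$, and is $\bot$ otherwise;
- $\tau(H:\mathbf L)$ is $\bigwedge_{\mathbf x}\big(\tau(\mathbf L_{\mathbf x})\to\tau(H_{\mathbf x})\big)$, where the subscript denotes substitution of a tuple $\mathbf x$ of precomputed terms for all variables of $H:\mathbf L$;
- a list is translated as the conjunction of the translations of its members.

For an instance $\rho$, the formula $\tau\rho$ is

$$
\begin{array}{ll}
\tau(\mathit{Body})\to\bigwedge_{\mathbf r\in[\mathbf t]}p(\mathbf r)&\text{for a basic rule,}\\
\tau(\mathit{Body})\to\bigwedge_{\mathbf r\in[\mathbf t]}\big(p(\mathbf r)\vee\neg p(\mathbf r)\big)&\text{for a choice rule,}\\
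\tau(\mathit{Body})\to\bot&\text{for a constraint.}
\end{array}
$$

The formula $\tau R$ is the conjunction of $\tau\rho$ over the instances $\rho$ of $R$, and $\tau\Pi$ is the conjunction of $\tau R$ over $R\in\Pi$.

**Definition 2.** The *gringo answer sets* of $\Pi$ are the stable models of $\tau\Pi$.

## 5 Connecting Semantics

### 5.1 Preliminaries: Pairs of Truth Values

Fix a program $\Pi$, a standard interpretation $\mathcal I$, and a subset $S$ of $T=A(\mathcal I)$. Let $\mathbf u$ denote the relations described by $S$, so that the counterpart of $p$ holds of $\mathbf r$ iff $p(\mathbf r)\in S$. To each sentence $F$ over $\sigma_\Pi$ and each infinitary formula $P$ we assign a pair in $\{0,1\}^2$, recording the truth of two statements:

$$v(F)=\big(\,\mathcal I\models F^*,\ \ \mathcal I\models F\,\big),\qquad v(P)=\big(\,\langle S,T\rangle\models P,\ \ T\models P\,\big).$$

Write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. Conjunctions and disjunctions of pairs, finite or infinite, are taken coordinatewise. With $\supset$ for Boolean implication, put

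$$(a_1,a_2)\to(b_1,b_2)=\big((a_1\supset b_1)\wedge(a_2\supset b_2),\ \ a_2\supset b_2\big),\qquad\neg a=a\to\mathbf 0 .$$

The clauses defining $F^*$ and the clauses defining here-and-there satisfaction now say the same thing.

**(V1)** In both languages, $v(\bot)=\mathbf 0$, and a $\Pi$-atom gets $\mathbf 1$ if it is in $S$, gets $(0,1)$ if it is in $T\setminus S$, and gets $\mathbf 0$ otherwise. A ground equality or order comparison gets $\mathbf 1$ if it is true in $\mathcal I$ and $\mathbf 0$ if not.

**(V2)** In both languages, $v$ commutes with conjunction, disjunction and implication. Since each element of a universe names itself, $v(\forall X\,F(X))=\bigwedge_r v(F(r))$ and $v(\exists X\,F(X))=\bigvee_r v(F(r))$, where $r$ ranges over the universe of the sort of $X$.

The set $\{\mathbf 0,\mathbf 1\}$ is closed under all these operations. Induction on formulas therefore gives:

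**(V3)** A sentence without symbols from $\mathbf p$ gets $\mathbf 1$ if it is true in $\mathcal I$ and $\mathbf 0$ if not. When $S=T$, every formula gets $\mathbf 0$ or $\mathbf 1$. In particular, $\langle T,T\rangle\models P$ iff $T\models P$.

Implication of pairs satisfies three laws, each inherited from the same law for $\supset$:

$$\mathbf 0\to b=\mathbf 1,\qquad a\to\mathbf 1=\mathbf 1,\qquad a\to\bigwedge_i b_i=\bigwedge_i\,(a\to b_i). \tag{2}$$

### 5.2 The Two Translations Have the Same Value

The following propositions hold for every choice of $\Pi$, $\mathcal I$ and $S$ as above. The first says that $val$ merely restricts the range of a quantifier.

**Proposition 1.** For a tuple $\mathbf t$ of ground terms and a tuple $\mathbf r$ of precomputed terms of the same length, $v(val_{\mathbf t}(\mathbf r))$ is $\mathbf 1$ if $\mathbf r\in[\mathbf t]$ and $\mathbf 0$ otherwise.

From this we obtain the agreement of the translations on bodies, and then on rules.

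**Proposition 2.** If $C$ is a conditional literal in the body of an instance of a rule of $\Pi$, then $v(\tau^B(C))=v(\tau(C))$.

**Proposition 3.** For every rule $R$ of $\Pi$, $v(\tau^*R)=v(\tau R)$. Hence, by (V2), $v(\tau^*\Pi)=v(\tau\Pi)$.

The main theorem follows by reading the last equation one coordinate at a time.

**Theorem 1** (Hansen and Lierler [8, Theorem 2])**.** For every program $\Pi$, the answer sets of $\Pi$ are exactly its gringo answer sets.

*Proof.* Let $T$ be a set of $\Pi$-atoms, and let $\mathcal I$ be the standard interpretation with $A(\mathcal I)=T$. The values of $\mathbf u$ satisfying $\mathbf u<\mathbf p$ correspond exactly to the proper subsets $S$ of $T$. Therefore

$$
\begin{array}{lll}
&T\text{ is an answer set of }\Pi\\
\text{iff}&\mathcal I\models\tau^*\Pi,\text{ and no }S\subsetneq T\text{ makes }(\tau^*\Pi)^*\text{ true in }\mathcal I&\text{(Definition 1)}\\
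\text{iff}&T\models\tau\Pi,\text{ and no }S\subsetneq T\text{ has }\langle S,T\rangle\models\tau\Pi&\text{(Proposition 3)}\\
\text{iff}&T\text{ is a gringo answer set of }\Pi&\text{(V3, Definition 2).}
\end{array}
$$

Now suppose that $T$ contains an atom that is not a $\Pi$-atom. Then $T$ is not an answer set, by Definition 1. The $\Pi$-atoms in $T$ form a proper subset $S$ that agrees with $T$ on every atom occurring in $\tau\Pi$. So $\langle T,T\rangle\models\tau\Pi$ implies $\langle S,T\rangle\models\tau\Pi$, and $T$ is not a gringo answer set either. ∎

The other main result of [8] concerns the grounding $gr(F)$ of a sentence $F$. It is obtained by expanding quantifiers into conjunctions and disjunctions over the standard universes, evaluating the arguments of atoms, and replacing equalities and order comparisons by $\top$ or $\bot$ according to their truth. The result is the same for all standard interpretations.

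**Corollary 1** ([8, Proposition 4 and Theorem 1])**.** For every program $\Pi$, the formulas $gr(\tau^*\Pi)$ and $\tau\Pi$ have the same HT-models. Consequently they have the same stable models, and this remains true when the same formulas are conjoined to both.

*Proof.* Evaluating the arguments of an atom does not change its pair, so (V1) and (V2) give $v(gr(F))=v(F)$ by induction on $F$. By Proposition 3, $v(gr(\tau^*\Pi))=v(\tau\Pi)$ for all sets $S\subseteq T$ of $\Pi$-atoms. No other atoms occur in either formula, so their HT-models coincide. Stable models are defined in terms of HT-models alone. ∎

## 6 Conclusions and Future Work

We have reproved the agreement between the SM-based and gringo semantics for the language of [8] by evaluating both translations in one algebra. Apart from the definitions, the argument uses the laws (2), a remark on integer division, and a two-case check for choice rules.

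Arithmetic enters only through Proposition 1. Adding an operation on terms therefore requires checking one more row of the table in Section 3.1. Aggregates are outside the scope of this paper. It would be interesting to see whether direct evaluation also shortens the proofs for them [1, 11], or for the simpler translation of rules in normal form proposed by Fandinno, Lierler and Lifschitz [2].

## Appendix: Proofs of Propositions 1–3

### A.1 Preliminaries: Substitution

**Fact 1.** Up to renaming bound variables, substitution of precomputed terms commutes with $\tau^B$ on basic literals and comparisons. Likewise, deleting the prefix $\forall\mathbf Z$ from $\tau^*R$ and substituting $\mathbf z$ for $\mathbf Z$ gives $\tau^*\rho$, where $\rho$ is the instance of $R$ determined by $\mathbf z$.

*Proof.* Variables of a term enter its $val$ formula only through the clause $W=t$, which treats variables and precomputed terms alike. So substitution commutes with $val$, and hence with the formulas assembled from it. In the translation of a conditional literal, $\forall\mathbf X$ binds the variables outside $\mathbf Z$, and these are exactly the variables of that literal that remain in $\rho$. ∎

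### A.2 Proof of Proposition 1

By (V3) and the definitions for tuples, it suffices to show, for a single ground term $t$, that $\mathcal I\models val_t(r)$ iff $r\in[t]$. We use induction on $t$. For precomputed $t$, both sides say $r=t$.

Otherwise, by the induction hypothesis, the conjuncts $val_{t_1}(I)$ and $val_{t_2}(J)$ make $I$ and $J$ range over the numerals $\overline i\in[t_1]$ and $\overline j\in[t_2]$. In the first three rows of the table, the remaining conjuncts state the condition in the last column.

In the last two rows, $F_1$ says $k\lvert j\rvert\le\lvert i\rvert<(k+1)\lvert j\rvert$, where $\overline k$ is the value of $K$. This holds iff $j\ne0$ and $k=\lfloor\lvert i\rvert/\lvert j\rvert\rfloor$. For that $k$, the integer $q=\mathit{round}(i/j)$ equals $k$ if $ij\ge0$ and $-k$ if $ij<0$. Hence $F_2$ says $r=\overline q$ and $F_3$ says $r=\overline{i-jq}$, as required. ∎

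### A.3 Proof of Proposition 2

For $\bot$ there is nothing to prove. For a ground basic literal $l$ with atom $p(\mathbf t)$, rules (V1) and (V2) and Proposition 1 give

$$v(\tau^B(l))=\bigvee_{\mathbf r}\big(v(val_{\mathbf t}(\mathbf r))\wedge v(\nu\,p(\mathbf r))\big)=\bigvee_{\mathbf r\in[\mathbf t]}v(\nu\,p(\mathbf r))=v(\tau(l)).$$

For a ground comparison, the same computation gives $\bigvee_{r_1\in[t_1],\,r_2\in[t_2]}v(r_1\prec r_2)$. By (V3), this is $\mathbf 1$ if $r_1\prec r_2$ for some such $r_1,r_2$, and $\mathbf 0$ otherwise. So it equals $v(\tau(t_1\prec t_2))$.

For a general $H:\mathbf L$, both translations range over all of its variables, because an instance has no global ones. By (V2), Fact 1 and the ground cases,

$$v(\tau^B(H:\mathbf L))=\bigwedge_{\mathbf x}\big(v(\tau^B(\mathbf L_{\mathbf x}))\to v(\tau^B(H_{\mathbf x}))\big)=\bigwedge_{\mathbf x}\big(v(\tau(\mathbf L_{\mathbf x}))\to v(\tau(H_{\mathbf x}))\big)=v(\tau(H:\mathbf L)).\qquad∎$$

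### A.4 Proof of Proposition 3

By (V2) and Fact 1, $v(\tau^*R)=\bigwedge_\rho v(\tau^*\rho)$ and $v(\tau R)=\bigwedge_\rho v(\tau\rho)$, where $\rho$ ranges over the instances of $R$. It therefore suffices to treat one instance $\rho$. By Proposition 2, the two translations of its body have a common value $b$. If its head contains the atom $p(\mathbf t)$, write $c_{\mathbf r}=v(p(\mathbf r))$.

*Case 1: a constraint.* Both translations have the value $b\to\mathbf 0$.

*Case 2: a basic rule.* By Proposition 1 and (2),

$$v(\tau^*\rho)=\bigwedge_{\mathbf r}\big(v(val_{\mathbf t}(\mathbf r))\wedge b\to c_{\mathbf r}\big)=\bigwedge_{\mathbf r\in[\mathbf t]}(b\to c_{\mathbf r})=b\to\bigwedge_{\mathbf r\in[\mathbf t]}c_{\mathbf r}=v(\tau\rho).$$

*Case 3: a choice rule.* The same steps give

$$v(\tau^*\rho)=\bigwedge_{\mathbf r\in[\mathbf t]}(b\wedge\neg\neg c_{\mathbf r}\to c_{\mathbf r}),\qquad v(\tau\rho)=\bigwedge_{\mathbf r\in[\mathbf t]}(b\to c_{\mathbf r}\vee\neg c_{\mathbf r}).$$

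We compare the two terms for each $\mathbf r$. If $p(\mathbf r)\in T$, then $\neg c_{\mathbf r}=\mathbf 0$ and $\neg\neg c_{\mathbf r}=\mathbf 1$, so both terms equal $b\to c_{\mathbf r}$. If $p(\mathbf r)\notin T$, then $\neg c_{\mathbf r}=\mathbf 1$ and $\neg\neg c_{\mathbf r}=\mathbf 0$, so both terms equal $\mathbf 1$ by (2). ∎
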